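# Distribution-free learning of ReLU networks with fewer outputs than hidden units

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ReLU network with $K$ outputs computes all of them from the same $k$ hidden units. We study the cost of learning such a network from noisy examples, under an unknown input distribution, when $K<k$ and the output layer cannot be inverted. We bound this cost in terms of a *kink-overlap parameter* $\psi$. Its main requirement is that, at each input, the units within $1/\psi$ of their kinks have well-conditioned output directions. For one hidden layer with bounded weights, a convex procedure reaches squared error $\varepsilon$ in time $\mathrm{poly}(d)\,(k/\varepsilon)^{\widetilde O(\psi)}$, where $d$ is the input dimension and $\widetilde O$ hides only powers of $\log\psi$ and $\log\log(k/\varepsilon)$. For arbitrary hidden weights and input distribution, with random biases and output directions, $\psi$ is of order $k/K$. In the same ensemble, every statistical query algorithm has cost $2^{\Omega(k/K)}$. The procedure also learns randomly initialized ReLU networks of any fixed depth in quasi-polynomial time, under any distribution on the sphere, once $K\ge k/\mathrm{polylog}(k)$.

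## 1. Introduction

A basic question of learning theory is which neural networks can be learned efficiently without strong assumptions on their inputs. Most work on it concerns a scalar response of the form

$$y=\sum_{j=1}^k\lambda_j\,\sigma(\langle w_j,x\rangle+b_j)+\xi,$$

where $x\in\mathbb R^d$, $\sigma(t)=\max(t,0)$ and $\xi$ is noise. For Gaussian inputs and zero biases, error $\varepsilon$ can be reached in time $(dk/\varepsilon)^{O(k)}$ [Diakonikolas and Kane (2024)], and in polynomial time if the coefficients are positive [Diakonikolas et al. (2026)].

When the input distribution is unknown, the main tool is polynomial approximation followed by kernel regression [Goel et al. (2017)]. The kink of $\sigma$ forces a degree polynomial in $1/\varepsilon$, so the running time is exponential in a power of $1/\varepsilon$. The same barrier appears for random networks. Daniely, Srebro and Vardi (2023) learn random networks of fixed depth and size $N$, under any distribution on the sphere, in time $N^{\mathrm{poly}(1/\varepsilon)}$. They obtain quasi-polynomial time for certain smooth activations, but not for the ReLU. For worst-case weights, any unbounded number of units rules out polynomial time under a cryptographic assumption [Daniely and Vardi (2021)].

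### 1.1. Networks with several outputs

Many networks produce a vector, such as a list of logits or an embedding. We therefore consider the model

$$y=f(x)+\xi,\qquad f(x)=\sum_{j=1}^k\lambda_j a_j\,\sigma(t_j(x)),\qquad t_j(x)=\langle w_j,x\rangle+b_j. \tag{1}$$

The *output directions* $a_j\in\mathbb R^K$ are unit vectors and form the columns of a matrix $A$. The *amplitudes* $\lambda_j$ lie in $[-1,1]$.

Extra outputs are known to help when they reveal the entire hidden layer. If all activations are observed, learning reduces to linear programming [e.g., Magen, Joshi and Vardi (2026)]. If $A$ has full column rank, nondegenerate bias-free networks can be recovered in polynomial time from Gaussian inputs [Bakshi, Jayaram and Woodruff (2019)] or symmetric inputs [Ge et al. (2019)].

Full column rank requires $K\ge k$, which excludes common architectures. The feed-forward block of a transformer, for example, usually has $k=4K$. For $K<k$, the algorithm of Bakshi, Jayaram and Woodruff takes time exponential in $k$, even with Gaussian inputs and exact labels. Ge et al. list among their open problems the treatment of fewer outputs than hidden units, of biases, of general distributions and of more complicated networks.

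This leaves two questions. Does the computational benefit of several outputs survive when the output layer is not injective? If so, how does it scale with $K$? We answer both for the prediction problem, allowing biases and unknown input distributions.

### 1.2. Our results

Our main contribution is to show that injectivity is needed only for the units that are close to their kinks at the current input. This set changes with the input and is unknown to the learner. We measure the requirement by a parameter $\psi$, and prove that a single convex procedure learns (1) with an exponent nearly linear in $\psi$.

For random biases and output directions, $\psi\asymp k/K$, whatever the hidden weights and the input distribution. With bounded weights and $K$ a constant fraction of $k$, the running time is then

$$\mathrm{poly}(d)\cdot(k/\varepsilon)^{(\log\log(k/\varepsilon))^{1+o(1)}}.$$

To our knowledge, the earlier guarantees that apply to this setting are all exponential in a power of $1/\varepsilon$ or of $k$. We also prove a statistical query lower bound whose exponent matches ours up to logarithmic factors. Finally, we improve the bound of Daniely, Srebro and Vardi to quasi-polynomial time for random deep ReLU networks with proportionally many outputs.

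Section 2 describes the estimator and states the results. Sections 3–5 prove the three theorems, with technical lemmas placed in the appendices. Section 6 discusses what remains open.

### 1.3. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. For $Y\in\mathbb R^K$, put $\bar Y=(1,Y)$. The positive constants $c,C$ may change from line to line.

A vector- or matrix-valued polynomial can be written as $u(x)=\sum_iU_ix^{\otimes i}$, with each $U_i$ symmetric in its input indices. We define $\|u\|_*=\sum_i\|U_i\|_F$. Since symmetrization does not increase the Frobenius norm, $\|\cdot\|_*$ is submultiplicative.

## 2. Main results and some consequences

Throughout, $K\le k$ and $0<\varepsilon<1$. We observe $n$ i.i.d. pairs $(x_i,y_i)$ with $\|x_i\|\le1$. The noise satisfies

$$\mathbb E[\xi\mid x]=0,\qquad \mathbb E[\xi\xi^T\mid x]=\Sigma,\qquad \mathbb E\|\xi\|^4\le v,$$

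where $\Sigma$ is known and $v\ge1$. We divide the labels by a known upper bound on $\|f\|$ and undo this scaling at the end. In describing the estimator we may thus assume $\|f\|\le1$.

The estimator forecasts the matrix $M^*(x)=\bar f(x)\bar f(x)^T$ by an element of the convex set

$$\mathcal M=\{M\in\mathbb R^{(K+1)\times(K+1)}:\ M\succeq0,\ M_{00}=1,\ \operatorname{tr}M\le2\}.$$

Given a degree $D$, let $\varphi(x)=(D+1)^{-1/2}(x^{\otimes i})_{0\le i\le D}$, so that $\|\varphi(x)\|\le1$. Regard $m=\varphi(x)\otimes M$ as a vector. The state of the procedure is a vector $u$ and a positive semidefinite matrix $P$, both initially zero. At input $x$, the *forecast* $M\in\mathcal M$ approximately minimizes $\langle u,m\rangle+\frac12\langle m,Pm\rangle$, in the sense that

$$\langle u+Pm,\ m-\varphi(x)\otimes M'\rangle\le1\qquad\text{for all }M'\in\mathcal M. \tag{2}$$

*Moment forecasting of degree $D$:*

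1. For $i=1,\dots,n$, compute the forecast $M_i$ at $x_i$ in the state $(u_{i-1},P_{i-1})$. Set
$$m_i=\varphi(x_i)\otimes M_i,\qquad e_i=m_i-\varphi(x_i)\otimes\big(\bar y_i\bar y_i^T-\operatorname{diag}(0,\Sigma)\big),$$
and update
$$u_i=u_{i-1}+e_i,\qquad P_i=\big[P_{i-1}+\tfrac12(m_ie_i^T+e_im_i^T)\big]_+.$$
Here $[\cdot]_+$ sets the negative eigenvalues to zero.
2. Choose one of the states $0,\dots,n-1$ uniformly at random. At a new input $x$, let $M(x)$ be its forecast, and output $\widehat f(x)=(M_{01}(x),\dots,M_{0K}(x))$.

A first-order expansion shows that (2) holds at any point whose objective is within $1/(32\|P\|+2)$ of the minimum. Each forecast is therefore a convex program in $O(K^2)$ variables. The features enter only through the inner products $(D+1)^{-1}\sum_{i\le D}\langle x,x'\rangle^i$, so the procedure takes $\mathrm{poly}(n,d,K,D)$ arithmetic operations.

The procedure is an instance of approachability [Blackwell (1956)]. It is related to defensive forecasting [Vovk, Takemura and Shafer (2005)] and to moment multicalibration [Jung et al. (2021)].

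### 2.1. Assumptions and main theorems

Fix $B\ge1$, $\kappa\ge1$ and $\psi\ge2$. Define the set of units near their kinks,

$$S(x)=\{j:\ |t_j(x)|<1/\psi\},$$

and let $A_S$ be the submatrix of $A$ with columns in $S$. We impose three conditions on the model (1).

**(A1)** *Boundedness:* $\|w_j\|\le B$ and, almost surely, $|t_j(x)|\le1$ for every $j$.

**(A2)** *Global overlap:* $\|A\|^2\le\psi$.

**(A3)** *Local conditioning:* with probability at least $1-\delta$ over $x$, all eigenvalues of $A_{S(x)}^TA_{S(x)}$ lie in $[1/\kappa,\kappa]$.

We call $\psi$ the *kink-overlap parameter*. The quantity $\|A\|^2$ is the sparsity-overlap function of Obozinski, Wainwright and Jordan (2011) for an uncorrelated design, and is always at least $k/K$. Condition (A3) allows a constant multiple of $K$ units to be arbitrarily close to their kinks at every input. The weights $w_j$ need not be linearly independent or separated.

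**Theorem 1.** *There is a constant $C$, depending only on $\kappa$, with the following property. Set*

$$R=8\psi k/\varepsilon,\qquad\theta=\psi\log\log R,\qquad D=\lceil C\,\theta\log\theta\,\log R\rceil.$$

*Suppose that (A1)–(A3) hold with $\delta\le R^{-C\log\psi}$. If $n\ge v(2B)^{CD}$, then moment forecasting of degree $D$ satisfies*

$$\mathbb E\|\widehat f(x)-f(x)\|^2\le\varepsilon.$$

The expectation is over the sample, the selected state and an independent input.

To determine the dependence on $K$, we consider the *random-bias ensemble*. The input distribution and the weights are arbitrary, subject to $\|w_j\|\le B$ and $|\langle w_j,x\rangle|\le1/2$. The biases are then drawn uniformly from $[-1/2,1/2]$ and the directions uniformly from the sphere, all independently. The amplitudes are arbitrary and may depend on all these choices.

Our second result is a lower bound in this ensemble. A *statistical query* of tolerance $\tau$ returns the expectation of a chosen function $\Phi(x,y)\in[-1,1]$ to within $\tau$.

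**Theorem 2.** *There are universal constants $c_0,c,C>0$ such that the following holds. Suppose that $q=\lfloor c_0k/K\rfloor\ge1$, $d\ge4B^2q$ and $K\ge C\log k$. There are an input distribution and a finite family of hidden weight matrices, admissible in the random-bias ensemble, with the following property.*

*With probability at least $1-e^{-cK}$ over the biases and directions, the amplitudes can be chosen so that any algorithm that makes $Q$ queries of tolerance $\tau$, and reaches squared error $(K/k)^2$ with probability at least $1/2$ on each member of the family, satisfies*

$$Q/\tau^2\ge\tfrac12(2B)^q-16.$$

*This holds without noise, and even if everything except the hidden weights is known.*

### 2.2. Random networks of fixed depth

Now let $\|x\|=1$, and consider a network with $L$ hidden layers of width $k$:

$$t^1=W_1x,\qquad z^l=\sigma(t^l),\qquad t^l=W_lz^{l-1}\ \ (2\le l\le L),\qquad f(x)=Az^L. \tag{3}$$

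All weights are independent centered Gaussians. Their variance is $1$ in $W_1$, $2/k$ in $W_2,\dots,W_L$, and $1/k$ in the $K\times k$ matrix $A$.

**Theorem 3.** *For each $L$ there is a constant $C$ with the following property. Let $N=8dk/\varepsilon$, suppose that $K\ge C\log N$, and set*

$$D=\Big\lceil\Big(\frac kK\log N\Big)^{C}\Big\rceil.$$

*Fix any distribution on the unit sphere. With probability at least $1-\varepsilon$ over the weights in (3), moment forecasting of degree $D$ with $n\ge vN^{CD}$ satisfies $\mathbb E\|\widehat f(x)-f(x)\|^2\le\varepsilon$.*

### 2.3. Some consequences of Theorems 1 and 2

**Corollary 1.** *In the random-bias ensemble, suppose that $K\ge C\log^2(2k/\varepsilon)$. With probability at least $1-e^{-cK}$, the hypotheses of Theorem 1 hold with $\kappa=2$ and $\psi=O(k/K)$, for every choice of amplitudes.*

*Proof.* Condition (A1) is immediate. By Appendix E, there is $c_1\in(0,1)$ such that any fixed set of at most $c_1K$ directions has Gram spectrum in $[1/2,2]$ with probability at least $1-2e^{-cK}$. Take $\psi=8k/(c_1K)$. Splitting the columns into blocks of size at most $\lfloor c_1K\rfloor$ gives (A2).

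For fixed $x$, the units belong to $S(x)$ independently of each other and of $A$, each with probability at most $2/\psi$. A Chernoff bound gives $|S(x)|\le c_1K$ with probability at least $1-e^{-cK}$. The eigenvalue condition thus fails at $x$ with probability at most $3e^{-cK}$. Fubini's theorem and Markov's inequality give (A3) with $\delta=e^{-cK/2}$, except with probability $3e^{-cK/2}$. This $\delta$ is small enough by the assumption on $K$. ∎

For $\varepsilon\le(K/k)^2$, we therefore have an upper bound $(2B)^{(k/K)\,\mathrm{polylog}(k/\varepsilon)}$, up to polynomial factors in $d$ and $v$, and a statistical query lower bound $(2B)^{\Omega(k/K)}$. Up to logarithmic factors, having $K$ outputs divides the exponent by $K$.

The next two examples show that Theorem 1 needs no randomness, and that (A3) cannot be omitted.

**Example 1 (Evenly spaced kinks).** Suppose that every set of at most $s$ columns of $A$ has Gram spectrum in $[1/2,2]$, where $s\le K$. Let the units form at most $s/2$ families. Within a family of size $k_i$, the units share a weight vector and their biases are spaced $1/k_i$ apart. This family contributes at most $2k_i/\psi+1$ elements to $S(x)$. Hence (A2) and (A3) hold with $\psi=4k/s$, $\kappa=2$ and $\delta=0$. Theorem 1 then applies to every distribution satisfying (A1), including distributions chosen with knowledge of the network.

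**Example 2 (Global overlap is not sufficient).** Let $k=2q$ and $K=q+1$, and take the directions proportional to $q^{-1/2}\mathbf e_0\pm\mathbf e_l$ for $l=1,\dots,q$, where the $\mathbf e_l$ are coordinate vectors. Then $\|A\|^2\le2$. If the two units of each pair have the same preactivation and amplitude, they act as one unit along $\mathbf e_0$. The network can thus simulate a scalar network with $q$ units, up to polynomial scaling. By identity (8) below this includes parities of $q$ bits, and the argument of Section 4 gives statistical query cost $2^{\Omega(k)}$.

## 3. Proof of Theorem 1

### 3.1. High-level proof outline

We construct a *witness* that recovers the hidden layer from the input and the output. It is affine in the output, and its coefficients are close to polynomials in the input. As in primal–dual witness arguments [Obozinski, Wainwright and Jordan (2011)], it solves a problem restricted to a set unknown to the estimator, and appears only in the analysis.

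We state the reduction for any depth. Suppose that $f=Az$, where the units $z_j=\sigma(t_j)$ lie in $L$ layers and each $t_j$ is affine in $x$ and the units of earlier layers. Given a matrix function $\Gamma(x)$, define

$$Z(x,Y)=z(x)+\Gamma(x)\,(Y-f(x)),\qquad Y\in\mathbb R^K.$$

Let $T_j(x,Y)$ be the preactivation of unit $j$ computed with $Z$ in place of $z$. The *tests* are the functions

$$Z_j,\qquad Z_j(Z_j-T_j),\qquad (Y-AZ)_i. \tag{4}$$

Each can be written as $\bar Y^TQ(x)\bar Y$ for a symmetric matrix $Q(x)$. Tests of the last two kinds vanish at $Y=f(x)$.

**Lemma 1.** *Suppose that $\|f\|\le1$. Let $G\ge1$ bound each $|t_j|$, the Euclidean norm of each row of $\Gamma$, the $\ell_1$ norm of each row of $A$, and the $\ell_1$ norm of the weights that each unit assigns to earlier units. Let $0<\eta\le1\le\Lambda$. Suppose that for every test there is a polynomial $\widetilde Q$ of degree at most $D$ with*

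$$\|\widetilde Q\|_*\le\Lambda,\qquad\mathbb E\|Q(x)-\widetilde Q(x)\|_F^2\le\eta^2.$$

*If $n\ge Cv(D+1)^2(\Lambda/\eta)^4$, then $\mathbb E\|\widehat f-f\|^2\le500KG^4\eta^{2^{-L}}$.*

The proof is in Appendix A. The identity $z(z-t)=0$ is also used in semidefinite relaxations for network verification [Raghunathan, Steinhardt and Liang (2018)]. Recovery of a nonsmooth function from the moments of its graph is studied by Marx et al. (2021).

We now return to the model (1). Dividing the labels by $k$ ensures $\|f\|\le1$ and changes the target error to $\varepsilon/k^2$. Changing the signs of columns, we may assume $\lambda_j\ge0$. We apply Lemma 1 to the units $z_j=\sigma(\lambda_jt_j)$. Set $\mu=R^{-C_0}$, where the large constant $C_0$ is chosen last.

### 3.2. Construction of the witness

We separate the units with a double-exponential step, of the kind used in quadrature by Takahasi and Mori (1974):

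$$\omega(t)=\frac1{1+\exp\big(-\sinh\big(\beta(t-\frac1{2\psi})\big)\big)},\qquad\beta=2\psi\operatorname{arsinh}\big(\log(1/\mu)\big).$$

**Lemma 2.** *(a) We have $\omega(t)\le\mu$ for $t\le0$, $\omega(t)\ge1-\mu$ for $t\ge1/\psi$, and $\omega(t)+\omega(-t)\le1$ for all real $t$.*

*(b) There is an integer $m$ with $\psi\le m\le C\beta\log\beta$ such that $\omega=\sum_{i\ge1}\omega_i$ on $[-1,1]$. Here $\omega_i$ is a polynomial of degree less than $im$, it is bounded by $2(2\psi)^{1-i}$ on $[-1,1]$, and the absolute values of its coefficients sum to at most $3^{im+1}$.*

The proof is in Appendix B. Define

$$\Delta=\operatorname{diag}\big(1-\omega(t_j)-\omega(-t_j)\big),\qquad p_j=\lambda_jt_j\omega(t_j),\qquad E=I-A^TA/\kappa,\qquad H=\Delta E.$$

Then $0\preceq\Delta\preceq I$ and $\|E\|\le\psi$. Checking the two signs of $t_j$ shows that

$$z=\Delta z+p+r,\qquad r_j=\lambda_j|t_j|\,\omega(-|t_j|)\in[0,\mu].$$

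Since $z=Ez+A^Tf/\kappa$, it follows that

$$z=Hz+\Delta A^Tf/\kappa+p+r.$$

This recursion resembles iterative hard thresholding [Blumensath and Davies (2009)], with a support determined by the input. Iterating it $J=\lceil2\kappa^2\log(1/\mu)\rceil+1$ times gives

$$z-\Gamma_0f-\alpha_0=H^Jz+\sum_{i<J}H^ir, \tag{5}$$

where

$$\Gamma_0=\frac1\kappa\sum_{i<J}H^i\Delta A^T,\qquad\alpha_0=\sum_{i<J}H^ip.$$

Call $x$ *good* if the eigenvalue condition in (A3) holds. At a good input, the block of $E$ indexed by $S(x)$ has norm at most $1-\kappa^{-2}$. Outside $S(x)$ we have $\Delta_{jj}\le\mu$. For $C_0$ large, therefore,

$$\|\Delta^{1/2}E\Delta^{1/2}\|\le1-\kappa^{-2}+3\psi\sqrt\mu\le1-\tfrac12\kappa^{-2}.$$

For $i\ge1$ we have $H^i=\Delta^{1/2}(\Delta^{1/2}E\Delta^{1/2})^{i-1}\Delta^{1/2}E$, so $\|H^i\|\le\psi(1-\frac12\kappa^{-2})^{i-1}$. By (5), at good inputs,

$$\|\Gamma_0\|\le3\kappa^2\psi^{3/2},\qquad\|z-\Gamma_0f-\alpha_0\|\le4\kappa^2\psi\sqrt k\,\mu. \tag{6}$$

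We take $\Gamma=\Gamma_0$ at good inputs and $\Gamma=0$ elsewhere.

### 3.3. Polynomial approximation of the witness

Approximating each factor of $H^i$ separately would cost a degree of order $\log^2R$. We save a logarithm by truncating whole products, a device used by Sherstov (2013).

Lemma 2(b) gives expansions $\Delta=\sum_{i\ge1}\Delta_i$ and $p=\sum_{i\ge1}p^{(i)}$, with the identity matrix included in $\Delta_1$. The terms of index $i$ are polynomials in $x$ of degree at most $im$. On the support of $x$ they satisfy

$$\|\Delta_i\|\le5(2\psi)^{1-i},\qquad\|p^{(i)}\|\le2\sqrt k\,(2\psi)^{1-i}.$$

Expand $\Gamma_0$ and $\alpha_0$ accordingly. Each resulting product has at most $J$ indexed factors, and we call the sum of their indices its *grade*. Let $\widetilde\Gamma$ and $\widetilde\alpha$ collect the products of grade at most $J'$.

Because $\sum_i\psi^i\|\Delta_i\|\le10\psi$ and $\sum_i\psi^i\|p^{(i)}\|\le4\psi\sqrt k$, we have

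$$\max\big\{\|\Gamma_0-\widetilde\Gamma\|,\ \|\alpha_0-\widetilde\alpha\|\big\}\le\psi^{-J'}J\sqrt k\,(10\psi^2)^J\le\mu, \tag{7}$$

on taking $J'=CJ$. This bound holds at good and bad inputs alike.

The polynomials $\widetilde\Gamma$ and $\widetilde\alpha$ have degree at most $J'm$. To bound their norms, note that (A1) gives $|b_j|\le2B$. Left multiplication by $\operatorname{diag}(t_j)$ thus increases $\|\cdot\|_*$ by a factor of at most $3B$. The corresponding factors for $\Delta_i$ and $E$ are at most $7(9B)^{im}$ and $\psi$. Similarly, $\|p^{(i)}\|_*\le3\sqrt k\,(9B)^{im}$. There are at most $2^{J'}$ index sequences of grade at most $J'$, so

$$\|\widetilde\Gamma\|_*+\|\widetilde\alpha\|_*\le2^{J'+1}\sqrt k\,(7\psi)^J(9B)^{J'm}\le(2B)^{CJ'm}.$$

Let $\widetilde Q$ be the coefficient matrix of a test (4) formed with $\widetilde\alpha+\widetilde\Gamma Y$ in place of $Z$. Since $J'=O(\log R)$ and $\beta=O(\theta)$, its degree is at most $2J'm\le D$, and $\|\widetilde Q\|_*\le(2B)^{CD}$.

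At good inputs, (6) and (7) give $\|Q-\widetilde Q\|_F\le R^a\mu$, where $a$ depends on $\kappa$ but not on $C_0$. At the other inputs, $\|H\|\le\psi$ shows that $\|\widetilde\Gamma\|$ and $\|\widetilde\alpha\|$ are at most $J\sqrt k\,\psi^J+\mu$. There $\|Q-\widetilde Q\|_F\le R^{O(\log\psi)}$.

By the assumption on $\delta$, Lemma 1 now applies with $L=1$, $\eta=2R^a\mu$ and, after enlarging $a$, $G=R^a$. The resulting error is at most $500KR^{4a}(2R^{a-C_0})^{1/2}$. This is at most $\varepsilon/k^2$ when $C_0$ is large enough. ∎

## 4. Proof of Theorem 2

Let $d'=\lfloor4B^2q\rfloor$. Take the first $d'$ coordinates of $x$ to be independent and uniform on $\{\pm1/\sqrt{d'}\}$, and set the others to zero. For each $q$-element subset $U$ of these coordinates, give all units the weight vector

$$w_U=\frac{\sqrt{d'}}{2q}\,\mathbf 1_U,$$

which has norm at most $B$. If exactly $i$ coordinates in $U$ are positive, then $\langle w_U,x\rangle=u_i:=i/q-1/2$.

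We realize the parity of $i$ by the identity

$$\mathbf 1\{i\text{ odd}\}=\sum_{l=0}^{q-1}s_l\,\sigma(i-l),\qquad 0\le i\le q, \tag{8}$$

where $s_0=1$ and $s_l=2(-1)^l$ for $l\ge1$.

Assign unit $j$ to group $l$ if $-b_j\in(u_l,u_{l+1})$, and write $-b_j=u_l+\vartheta_j/q$. Except with probability $qe^{-cK}$, every group has at least $k/(2q)\ge K/(2c_0)$ members. Given the assignment, the $\vartheta_j$ are independent and uniform on $(0,1)$. The vectors

$$\sqrt K\,\big(a_j,\ \sqrt{12}\,(\vartheta_j-\tfrac12)\,a_j\big)\in\mathbb R^{2K}$$

are then independent, isotropic and sub-Gaussian. If $c_0$ is small, Appendix E shows that the vectors of each group form a matrix of rank $2K$ with least singular value at least $\sqrt K$, except with probability $2qe^{-cK}$.

The vector $\frac{s_l}4(\mathbf e_1,-\sqrt3\,\mathbf e_1)$ has norm at most one. Hence group $l$ admits amplitudes in $[-1,1]$ satisfying

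$$\sum_j\lambda_ja_j=\frac{s_l}4\,\mathbf e_1,\qquad\sum_j\lambda_j\vartheta_ja_j=0.$$

For $j$ in this group, $\sigma(u_i+b_j)$ equals $(i-l-\vartheta_j)/q$ when $i>l$, and zero otherwise. The group therefore contributes $s_l\,\sigma(i-l)\,\mathbf e_1/(4q)$. By (8), the network computes

$$f_U(x)=\frac{1-\chi_U(x)}{8q}\,\mathbf e_1,\qquad\chi_U=(-1)^i.$$

The amplitudes do not depend on $U$.

It remains to apply the argument of Blum et al. (1994). The functions $\chi_U$ are orthonormal, and there are $\binom{d'}q\ge(3B^2)^q\ge(2B)^q$ of them. Any query can be written as $\Phi(x,f_U(x))=\Phi_0(x)+\chi_U(x)\Phi_1(x)$, where $\Phi_0,\Phi_1$ do not depend on $U$ and $|\Phi_1|\le1$. By Bessel's inequality, the answer $\mathbb E\Phi_0$ is valid for all but $\tau^{-2}$ sets $U$. The oracle gives this answer whenever it is valid.

Let $h$ be the hypothesis produced from these answers, and let $g$ be $1-8qh_1$ clipped to $[-1,1]$. If $h$ has error at most $(K/k)^2$ and $c_0\le1/12$, then $\mathbb E(g-\chi_U)^2\le1/2$. This implies $\mathbb E\,g\chi_U\ge1/4$, which holds for at most 16 sets. For uniformly random $U$, the success probability is thus at most $(Q\tau^{-2}+16)/(2B)^q$. ∎

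## 5. Proof of Theorem 3

Constants in this section depend only on $L$. Set

$$\mu=N^{-C_0},\qquad r=C\sqrt{\log(k/\mu)},\qquad\gamma=\frac K{800Lk}.$$

We write "poly" for a quantity bounded by $(C_0N)^a$, where $a$ does not depend on $C_0$. For each unit vector $x$, the vector $g=W_1x$ is standard Gaussian and independent of the other weights. We construct the witness as a function of $g$.

### 5.1. A coarse network

By Jackson's theorem, there is a polynomial $\pi$ of degree $O(r/\tau)$ with $|\pi-\sigma|\le\tau$ on $[-2r,2r]$. Take $\tau=\gamma/(5^Lr)$, and define

$$\tilde t^1=g,\qquad\tilde t^l=W_l\,\pi(\tilde t^{l-1}).$$

Partition each layer according to its true preactivations:

$$P_l=\{j:t^l_j\ge3\gamma\},\qquad N_l=\{j:t^l_j\le-3\gamma\},\qquad S_l=\{j:|t^l_j|<3\gamma\}.$$

**Lemma 3.** *With probability at least $1-\mu$ over $(g,W_2,\dots,W_L,A)$, the following statements hold.*

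*(a) The matrices $W_2,\dots,W_L,A$ have spectral norm at most 4.*

*(b) For all $l$ and $j$, we have $|t_j^l|\le r/2$ and $|\tilde t_j^l-t_j^l|\le\gamma$.*

*(c) For every $e=(e^1,\dots,e^L)\in\mathbb R^{kL}$, with $e^0=0$,*

$$\|Ae^L\|^2+\sum_l\Big(\|(e^l-W_le^{l-1})_{P_l}\|^2+\|e^l_{N_l}\|^2\Big)\ge c\,\frac Kk\,\|e\|^2.$$

The proof is in Appendix C. We call this the *good event*.

### 5.2. Construction of the witness

In this section we use the polynomial step

$$\omega(t)=\mathbb P\Big[\mathrm{Bin}\Big(m,\frac12+\frac t{4r}\Big)\ge m\Big(\frac12+\frac{3\gamma}{8r}\Big)\Big],\qquad m=\Big\lceil\frac{32r^2}{\gamma^2}\log\frac1\mu\Big\rceil.$$

It maps $[-2r,2r]$ into $[0,1]$. By Hoeffding's inequality, it is at most $\mu$ on $[-2r,\gamma]$ and at least $1/2$ on $[2\gamma,2r]$.

For $\zeta\in\mathbb R^{kL}$, put $T^1=g$ and $T^l=W_l\zeta^{l-1}$, and consider the quadratic objective

$$\|A\zeta^L-Y\|^2+\sum_{l,j}\Big(\omega(\tilde t^l_j)\,(\zeta^l_j-T^l_j)^2+\omega(-\tilde t^l_j)\,(\zeta^l_j)^2\Big). \tag{9}$$

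Half its gradient has the form $H\zeta-b(Y)$, where $b$ is affine in $Y$, and $H$ and $b$ are polynomial in $g$. On the set

$$\Omega=\{g:\ \max_{l,j}|\tilde t^l_j|\le2r\},$$

Lemma 3(a) implies $0\preceq H\preceq50I$. On the good event, parts (b) and (c) imply $H\succeq c(K/k)I$.

Take $J=\lceil C(k/K)\log(1/\mu)\rceil$ gradient steps from zero, obtaining

$$\widetilde Z(g,Y)=\frac1{50}\sum_{i<J}(I-H/50)^i\,b(Y).$$

This function is affine in $Y$. Under (a), its coefficients are bounded by poly throughout $\Omega$.

Next, evaluate (9) at $\zeta=z$ and $Y=f$, on the good event. If $z^l_j\ne t^l_j$, then $t^l_j<0$, and so $\omega(\tilde t^l_j)\le\mu$. If $z^l_j\ne0$, then similarly $\omega(-\tilde t^l_j)\le\mu$. Every nonzero residual thus has weight at most $\mu$, whence $\|Hz-b(f)\|\le Cr\sqrt k\,\mu$. Consequently,

$$\|\widetilde Z(g,f)-z\|\le(1-cK/k)^J\|z\|+CJr\sqrt k\,\mu\le\mathrm{poly}\cdot\mu. \tag{10}$$

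We let $\Gamma$ be the linear part of $\widetilde Z$ on the good event, and zero otherwise.

### 5.3. Polynomial approximation of the witness

The polynomial $\widetilde Z$ may be very large outside $\Omega$. The next lemma removes this difficulty. Its proof, in Appendix D, uses restriction to a random circle, as in Kane (2011).

**Lemma 4.** *Let $g$ be standard Gaussian, and let $|F|\le G$. Let $p_0,p_1,\dots,p_s$ be polynomials of degree at most $D_0$, where $D_0\ge1$. Suppose that $F=p_0$ wherever $\max_{i\ge1}|p_i|\le2$. Then the truncation $\widetilde F$ of the Hermite expansion of $F$ at degree $4(D_0+1)^2$ satisfies*

$$\mathbb E\big(F(g)-\widetilde F(g)\big)^2\le16D_0G^2\ \mathbb P\Big[\max_{i\ge1}|p_i(g)|>1\Big].$$

Fix weights satisfying Lemma 3(a), and form the tests (4) with $\widetilde Z$ in place of $Z$. Their coefficients, like the $\tilde t^l_j$, are polynomials in $g$ of degree at most some $D_0$. We may take $D_0\le((k/K)\log N)^C$, and also $D_0\le\mathrm{poly}$.

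Let $F$ equal one such coefficient on $\Omega$ and zero elsewhere. Apply Lemma 4 with the polynomials $\tilde t^l_j/r$. We use $\widetilde F(W_1x)$ as the corresponding entry of $\widetilde Q(x)$.

Let $\mathcal E$ be the event that (a) holds and $\|W_1\|_F\le N$. Its probability is at least $1-\mu-dk/N^2\ge1-\varepsilon/2$. On $\mathcal E$, the true test coefficient and $F$ are both bounded by poly. By (10), they differ by at most $\mathrm{poly}\cdot\mu$ on the good event. Moreover, $|\tilde t^l_j|\le r$ on the good event. Lemmas 3 and 4 and Fubini's theorem therefore yield

$$\mathbb E_{\rm weights}\Big[\mathbf 1_{\mathcal E}\sum_{\rm tests}\mathbb E_x\|Q-\widetilde Q\|_F^2\Big]\le\mathrm{poly}\cdot\mu.$$

By Markov's inequality, with probability at least $1-\varepsilon$ the event $\mathcal E$ holds and every test has approximation error $\eta\le\mathrm{poly}\cdot\sqrt\mu$.

Each $\widetilde F$ has degree at most $D$. It is a combination of at most $(k+1)^D$ normalized Hermite polynomials, with coefficients bounded by poly. The monomial coefficients of each such Hermite polynomial have absolute sum at most $D^{D/2}$. Since $\|W_1\|_F\le N$, we obtain $\|\widetilde Q\|_*\le N^{CD}$.

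Finally, divide the labels by $4^LN$, which bounds $\|f\|$ on $\mathcal E$. This changes the preceding bounds only by poly factors. Lemma 1 applies with $G\le\mathrm{poly}$ and gives error at most $\mathrm{poly}\cdot\mu^{2^{-L-1}}$ on the original scale. This is at most $\varepsilon$ when $C_0$ is large enough. ∎

## 6. Discussion

We have shown that the computational benefit of several outputs does not require an injective output layer. It is enough for the outputs to resolve the units that are near their kinks, because polynomials in the input account for the others. In the random-bias ensemble, the ratio $k/K$ determines the exponent up to logarithmic factors.

Our answer to the questions of Ge et al. (2019) has several limits. The estimator predicts the output but does not recover the weights, and it needs the noise covariance. The lower bound applies to statistical query algorithms only. For bounded $\psi$ and $B$, Theorem 1 falls short of polynomial time by an iterated logarithm in the exponent, and we do not know whether this loss is necessary. It also remains open whether Theorem 3 extends to a single output.

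## Appendix A: Proof of Lemma 1

**Calibration.** Given the past and $x_i$, the vector $e_i$ has mean $m_i-\varphi(x_i)\otimes M^*(x_i)$, and $M^*(x_i)\in\mathcal M$. Also $\|m_i\|\le2$ and $\mathbb E\|e_i\|^2\le Cv$. Taking the positive part does not increase the Frobenius norm, so

$$\|u_i\|^2+\|P_i\|_F^2\le\|u_{i-1}\|^2+\|P_{i-1}\|_F^2+2\langle u_{i-1}+P_{i-1}m_i,\ e_i\rangle+5\|e_i\|^2.$$

By (2), the inner product has expectation at most one. Hence $\mathbb E\|u_n\|$ and $\mathbb E\|P_n\|_F$ are at most $n\rho$, where $\rho=C\sqrt{v/n}$. Since $[X]_+\succeq X$, we also have $P_n\succeq\frac12\sum_i(m_ie_i^T+e_im_i^T)$.

For each $\widetilde Q$ there is a vector $w$ with $\langle\widetilde Q(x),M\rangle=\langle w,\varphi(x)\otimes M\rangle$ and $\|w\|\le\sqrt{D+1}\,\Lambda$. The returned state is uniform, and $x_i$ is independent of state $i-1$. Pairing $u_n$ and $P_n$ with $w$, and using the assumption on $n$, therefore gives

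$$|\mathbb E\langle\widetilde Q,M-M^*\rangle|\le\|w\|\rho\le\eta,\qquad\mathbb E\big[\langle\widetilde Q,M\rangle\langle\widetilde Q,M-M^*\rangle\big]\le\|w\|^2\rho\le\eta^2.$$

The second inequality implies $\mathbb E\langle\widetilde Q,M\rangle^2\le\mathbb E\langle\widetilde Q,M^*\rangle^2+2\eta^2$. Elements of $\mathcal M$ have Frobenius norm at most 2. Replacing $\widetilde Q$ by $Q$, we find that

$$|\mathbb E\langle Q,M-M^*\rangle|\le5\eta\quad\text{for every test}, \tag{11}$$

$$\big(\mathbb E\langle Q,M\rangle^2\big)^{1/2}\le5\eta\quad\text{for every test that vanishes at }Y=f(x). \tag{12}$$

**One unit.** Given $x$ and the state, let $Y$ be a Gaussian vector whose moment matrix $\mathbb E'\bar Y\bar Y^T$ equals $M(x)$. Here $\mathbb E'$ denotes conditional expectation. Then $\mathbb E'Y=\widehat f(x)$ and $\mathbb E'\|Y\|^2\le1$. Write $\|\cdot\|_2$ for the $L^2$ norm over all the randomness.

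Let $r_l$ be the maximum of $\sqrt\eta$ and the errors $\|Z_j-z_j\|_2$ of the units in the first $l$ layers. Fix a unit in one of these layers and drop its index. Then $\|T-t\|_2\le Gr_{l-1}$ and $\|Z\|_2\le3G$.

Put $q=Z(Z-T)$. From $(2Z-T)^2=T^2+4q$ and the Cauchy–Schwarz inequality,

$$2\,\mathbb E'Z\le\mathbb E'T+(\mathbb E'T^2)^{1/2}+2|\mathbb E'q|^{1/2}.$$

Since $2z=t+|t|$, this gives the one-sided bound

$$\mathbb E'Z-z\le\big(\mathbb E'(T-t)^2\big)^{1/2}+|\mathbb E'q|^{1/2}.$$

By (11), the left side has mean at least $-5\eta$. Using $|s|=2s_+-s$ and (12), we obtain

$$\mathbb E|\mathbb E'Z-z|\le5\eta+2Gr_{l-1}+2\sqrt{5\eta}\le12Gr_{l-1}. \tag{13}$$

**Induction on layers.** The relations $z^2=zt$ and $2z-t=|t|$ imply

$$(Z-z)^2=q+Z(T-t)-|t|(Z-z).$$

Taking expectations and using (12) and (13), we get

$$\|Z-z\|_2^2\le5\eta+3G^2r_{l-1}+12G^2r_{l-1}.$$

Thus $r_l^2\le20G^2r_{l-1}$. Starting from $r_0=\sqrt\eta$, induction gives $r_l\le20G^2\eta^{2^{-l-1}}$.

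Finally, $\widehat f-f=\mathbb E'(Y-AZ)+A(\mathbb E'Z-z)$. By (12) and (13), each coordinate has mean absolute value at most

$$5\eta+12G^2r_{L-1}\le245G^4\eta^{2^{-L}}.$$

Since $\|\widehat f-f\|\le2$, summing over the $K$ coordinates proves the lemma. ∎

## Appendix B: Proof of Lemma 2

The function $\omega$ is increasing, with $\omega(0)=\mu/(1+\mu)$ and $\omega(t)+\omega(1/\psi-t)=1$. These facts give (a).

For (b), let $s=\sinh(a+ib)$ with $|b|\le\pi/4$. Then $|\operatorname{Im}s|\le|\operatorname{Re}s|+1$. If $|\operatorname{Re}s|\le1/2$, then $e^{-s}$ has positive real part and $|1+e^{-s}|\ge1$. Otherwise $|1+e^{-s}|\ge1-e^{-1/2}>1/3$. Hence $\omega$ is analytic and bounded by 3 in the strip $|\operatorname{Im}t|\le\pi/(4\beta)$.

This strip contains the Bernstein ellipse of parameter $\rho=1+1/(2\beta)$. A function analytic and bounded by $M$ in that ellipse has Chebyshev coefficients $|c_l|\le2M\rho^{-l}$ [Trefethen (2013), Theorem 8.1]. Therefore $\sum_{l\ge m}|c_l|\le18\beta\rho^{-m}$.

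Choose $m=\lceil C\beta\log\beta\rceil$ so that this bound is at most $1/(2\psi)$, which is possible because $\beta\ge\psi$. Let $\omega_i$ collect the terms with $(i-1)m\le l<im$. Then $|\omega_1|\le2$, and $|\omega_i|\le(2\psi)^{1-i}$ for $i\ge2$. The coefficients of the $l$th Chebyshev polynomial have absolute sum at most $3^l$, and $6\sum_{l<im}3^l\le3^{im+1}$. ∎

## Appendix C: Proof of Lemma 3

Each of the $O(L)$ events below fails with probability at most $Ce^{-cK}$ or $Cke^{-cr^2}$. By the choice of $r$ and the assumption on $K$, these probabilities sum to at most $\mu$. Part (a) follows from Appendix E.

Given the earlier layers, the coordinates of $t^l$ are independent centered Gaussians. Their variance is $1$ for $l=1$ and $2\|z^{l-1}\|^2/k$ thereafter. Bernstein's inequality places each ratio of successive variances within $1\pm1/(4L)$, so all the variances lie in $[1/2,2]$. Gaussian tail bounds and Chernoff bounds then give

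$$|t^l_j|\le r/2,\qquad|P_l|\ge k/4,\qquad|S_l|\le8\gamma k=K/(100L).$$

Suppose that (b) holds before layer $l$, and put $\Delta^i=\pi(\tilde t^i)-z^i$, with $\Delta^0=0$. For $i<l$ we have $\|\Delta^i\|\le\tau\sqrt k+4\|\Delta^{i-1}\|$, so $\|\Delta^{l-1}\|\le5^L\tau\sqrt k$. Each coordinate of $\tilde t^l-t^l=W_l\Delta^{l-1}$ is conditionally Gaussian with standard deviation at most $\sqrt2\,\gamma/r$. A union bound proves (b) at layer $l$.

For (c), we first show that a $k\times s$ standard Gaussian matrix $X$ with $s\le k/100$ satisfies, except with probability $Ce^{-ck}$,

$$\|(Xu)_P\|\ge c\sqrt k\,\|u\|\qquad\text{for all }u\text{ and all sets }P\text{ with }|P|\ge k/4. \tag{14}$$

For a fixed unit vector $u$, a fixed such $P$ and $\nu<1/4$, the Gaussian small-ball bound gives $\mathbb P[\|(Xu)_P\|\le\nu\sqrt k]\le(4\nu)^{k/4}$. A union bound over all $P$ and a $\nu/8$-net of the sphere gives at most $2^k(24/\nu)^{k/100}(4\nu)^{k/4}$. This is at most $e^{-k}$ for a small constant $\nu$. Together with $\|X\|\le4\sqrt k$, this proves (14).

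Define subspaces by $U_0=\{0\}$ and $U_l=\Pi_{P_l}W_lU_{l-1}+\mathbb R^{S_l}$, where $\Pi_P$ is the coordinate projection. They have dimension at most $K/100$. The subspace $U_{l-1}$ is independent of $W_l$, and $U_L$ is independent of $A$. By (14) and Appendix E,

$$\|(W_lu)_{P_l}\|\ge c\|u\|\ \text{ on }U_{l-1},\qquad\|Au\|\ge\tfrac12\sqrt{K/k}\,\|u\|\ \text{ on }U_L. \tag{15}$$

Given $e$, let $\mathcal R^2$ be the left side of (c). Define $\hat e$ recursively, with $\hat e^0=0$, by letting $\hat e^l$ agree with $e^l$ on $S_l$, with $W_l\hat e^{l-1}$ on $P_l$, and with zero on $N_l$. Then $\hat e^l\in U_l$ and

$$\|e^l-\hat e^l\|\le4\|e^{l-1}-\hat e^{l-1}\|+\mathcal R,$$

so $\|e-\hat e\|\le C\mathcal R$. By (15),

$$\|\hat e\|\le C\|\hat e^L\|\le C\sqrt{k/K}\,\|A\hat e^L\|\le C\sqrt{k/K}\,\mathcal R.$$

This proves (c). ∎

## Appendix D: Proof of Lemma 4

Let $g'$ be an independent copy of $g$, and put $g_\phi=g\cos\phi+g'\sin\phi$. Write $\delta$ for the probability appearing in the lemma.

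Each $p_i(g_\phi)$ is a trigonometric polynomial of degree at most $D_0$. By Bernstein's derivative inequality, its supremum norm is at most twice its largest absolute value at $8D_0$ equally spaced angles. With probability at least $1-8D_0\delta$, we therefore have $F(g_\phi)=p_0(g_\phi)$ for every $\phi$. By Parseval's identity, the Fourier coefficients $c_m$ of $\phi\mapsto F(g_\phi)$ satisfy

$$\mathbb E\sum_{|m|>D_0}|c_m|^2\le8D_0\delta G^2.$$

Let $F_l$ be the Hermite component of $F$ of degree $l$. Mehler's formula gives

$$\mathbb E\,F(g_\phi)F(g_{\phi'})=\sum_l\|F_l\|_2^2\cos^l(\phi-\phi').$$

Hence $\mathbb E|c_m|^2=\sum_l\|F_l\|_2^2\,\mathbb P[X_l=m]$, where $X_l$ is a sum of $l$ independent random signs. Each value of $X_l$ has probability at most $l^{-1/2}$, and at most $D_0+1$ values lie in $[-D_0,D_0]$. Thus $\mathbb P[|X_l|>D_0]\ge1/2$ for $l\ge4(D_0+1)^2$. The sum of $\|F_l\|_2^2$ over these $l$ is therefore at most $16D_0\delta G^2$. ∎

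## Appendix E: Singular values of random matrices

Let $X$ be an $m\times s$ random matrix with $m\ge s$. With probability at least $1-2e^{-ct^2}$, all its singular values lie in

$$\big[\sqrt m-C\sqrt s-t,\ \sqrt m+C\sqrt s+t\big]$$

in each of the following cases.

- The entries are independent standard Gaussians. Then $C=1$ and $c=1/2$ [Davidson and Szarek (2001)].
- The rows are independent, isotropic and sub-Gaussian [Vershynin (2012), Theorem 5.39].
- The columns are independent, isotropic and sub-Gaussian, each of norm $\sqrt m$ [Vershynin (2012), Theorem 5.58].

In the last two cases, the constants depend only on the sub-Gaussian norm.
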